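# The cost of discarding eigenvalue signs in network data with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that separate joint from individual structure in a network with node covariates often use the adjacency matrix $A$ only through $|A|=(A^2)^{1/2}$, which discards the signs of its eigenvalues. This work determines what is lost. We consider a Gaussian model on $n$ nodes with any fixed number of individual components and one joint component, of strength $\lambda$ in the network and $b$ in the covariates. We prove that the joint component can be estimated better than chance from $|A|$ and the covariates if and only if $\lambda^4+b>1$. With the signs, the threshold is $\lambda^2+b=1$. The lower bound applies to every estimator, even one given $o(n)$ further bits about the data. The same threshold holds in a binary stochastic blockmodel for a class of spectral estimators. In contrast, with sufficiently many joint components, a search over sign patterns succeeds whenever $\lambda^2+b>1$.

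## 1 Introduction

Many networks are recorded together with measurements on their nodes. One reason to analyze the two sources together is that a common pattern may be too weak to be seen in either one. James, Yuan, Gaynanova and Arroyo (2024) define this joint structure as the intersection of the column spaces of the expected adjacency and covariate matrices. They estimate it by a spectral method, which they prove consistent under strong signal. To recover signal that this method misses, they then refine the estimate by least squares.

Their refinement replaces $A=\sum_i d_iu_iu_i^\top$ by
$$A'=(|d_1|^{1/2}u_1,\dots,|d_n|^{1/2}u_n),$$
so that the network can be handled like a second covariate matrix. The replacement keeps every eigenvector and every singular value. Applied to the expected adjacency matrix, it leaves the joint and individual subspaces unchanged. Only $n$ signs are dropped, and all but a few of them belong to eigenvalues inside the noise bulk. We ask whether these signs matter, and make the following contributions:

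- We find the exact threshold for recovering one joint component without the signs, in the presence of individual components of arbitrary fixed strengths. It is strictly worse than the threshold for the full data, so no choice of loss, weights or algorithm can repair the replacement.
- We show that the leading eigenvectors of a weighted sum of $A^2$ and the covariate Gram matrix attain this threshold.
- We obtain the same threshold for binary networks, among rotation equivariant estimators that resolve the singular values to finite precision.
- We show that the loss depends on the joint rank. With enough joint components, recovery without signs is possible at any given point above the full-data threshold.

As an illustration, suppose that $b=0.96$, so the covariates alone fall slightly short of their threshold $b=1$. A method that keeps the signs needs $\lambda^2>0.04$. Any method based on $A'$ needs $\lambda^2>0.2$, that is, edge weights with one fifth of the noise variance. In general the ratio is $(1-b)^{-1/2}$, which is unbounded as $b\to1$.

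### 1.1 Related Work

Joint and individual decompositions of data matrices include JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018). Minimax rates for the joint subspace are studied by Yang and Ma (2025) and Song, Yang and Ma (2026). Such rates hold up to constants and do not locate the point where recovery begins. Baharav et al. (2025) find sharp transitions for weighted stacked SVD of rectangular matrices, and these involve fourth powers of the signal strengths. The positive half of our main theorem is what their results suggest. The converse does not follow from the rectangular case, because the covariates carry information about the discarded signs. Theorem 3.4 shows that this information can change the answer.

The closest work is the contextual stochastic blockmodel of Deshpande et al. (2018). They prove the threshold $\lambda^2+b=1$ for Gaussian data without individual components. It has since been extended to sparse graphs (Lu and Sen, 2023), and related thresholds are known for several layers or views (Gong, Huang and Li, 2026; Yang, Sen and Lu, 2026). All of these works observe the network itself. Binkiewicz et al. (2017) propose adding the covariate Gram matrix to either the graph Laplacian or its square, and our two spectral methods are adjacency versions of these proposals. We know of no earlier lower bound specific to observing $|A|$ together with covariates.

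Our proof uses a determinant calculation from the study of singular values of the Gaussian orthogonal ensemble (GOE) by Bornemann and La Croix (2015). It also uses the free energy bound of El Alaoui and Krzakala (2018).

### 1.2 Notation

The eigenvalues of a symmetric matrix $H$ are $d_1(H)\ge\dots\ge d_n(H)$, and they form the vector $d(H)$. The column space of a matrix is $\mathcal C(\cdot)$, and $\mathbb O_{n,r}$ is the set of $n\times r$ matrices with orthonormal columns. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\rho$ for the semicircle law on $[-2,2]$, $\Delta$ for the Vandermonde determinant, and KL for Kullback–Leibler divergence. Limits of random quantities are in probability, and "with high probability" means with probability tending to one.

## 2 Methodology

In this section, we describe the model, the class of estimators under study, and a spectral method.

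### 2.1 Modeling weak joint structure

We observe a weighted network $A\in\mathbb R^{n\times n}$ and covariates $X\in\mathbb R^{n\times p}$ given by
$$A=\lambda mm^\top+\sum_{j=1}^{r_1}\ell_je_je_j^\top+E,\tag{1}$$
$$X=\theta mw^\top+\sum_{j=1}^{r_2}\theta_je_j'w_j^\top+Z.\tag{2}$$

**Assumption 1.** The vectors $m,e_j,e'_j\in\mathbb R^n$ and $w,w_j\in\mathbb R^p$ are uniform on the unit spheres. The symmetric matrix $E$ has density proportional to $\exp(-n\|E\|_F^2/4)$, and $Z$ has independent $N(0,1)$ entries. All of these are independent. As $n\to\infty$, we have $p/n\to\alpha\in(0,\infty)$, $\theta^4=bnp$ and $\theta_j^4=b_jnp$. The ranks $r_1,r_2\geq 0$ and the strengths $\lambda\in(0,1)$, $b>0$, $b_j>0$, $\ell_j\ne0$ are fixed.

Let $P=A-E$ and $W=X-Z$. Almost surely $\mathcal C(P)\cap\mathcal C(W)=\mathcal C(m)$ for large $n$. Thus $m$ is the joint component in the sense of James et al. (2024), and $r_1,r_2$ are the individual ranks. The condition $\lambda<1$ means that the network alone does not reveal $m$. Negative $\lambda$ is covered by replacing $A$ with $-A$.

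### 2.2 Sign-blind estimation

**Definition 2.1.** An estimator $\widehat m$ with $\|\widehat m\|=1$ achieves *weak recovery* if $\liminf \mathbb E(\widehat m^\top m)^2>0$. It is *sign-blind* if it depends on the data only through $(|A|,X)$. It is sign-blind *with sublinear advice* if it may also use a statistic $T(A,X)$ that takes $e^{o(n)}$ values. Estimators may be randomized and may depend on all ranks and strengths.

The spectral method of James et al. (2024) is sign-blind because it orders eigenvectors by eigenvalue magnitude. Their least squares objective and its block updates are sign-blind because they depend on $A'$ only through $A'A'^\top=|A|$.

More generally, $|A|=AO$ for an orthogonal matrix $O$. Hence any multi-view method that is invariant to rotating the columns of each data block is sign-blind when $A$ is supplied as a block. This includes JIVE, AJIVE and weighted stacked SVD. Sublinear advice can supply, for example, the signs of any $o(n)$ eigenvalues.

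### 2.3 Spectral method

Eigenvectors of $A$ with eigenvalues near $t\in[-2,2]$ have squared inner product with $m$ close to $g(t)/n$ on average (see Section A.1). If only $|t|$ is known, $g$ is replaced by its even part $v$. These functions are
$$g(t)=\frac1{1+\lambda^2-\lambda t},\qquad v(t)=\frac{g(t)+g(-t)}2=\frac1{1+\lambda^2-\lambda^2t^2/(1+\lambda^2)}.$$
We have $g(t)=\sum_{k\ge0}\lambda^kU_k(t/2)$, where the Chebyshev polynomials $U_k(t/2)$ are orthonormal for $\rho$. The function $v$ keeps the terms with even $k$. Hence $\int g\,d\rho=\int v\,d\rho=1$ and
$$\int g^2d\rho=\frac1{1-\lambda^2},\qquad \chi:=\int v^2d\rho=\int vg\,d\rho=\frac1{1-\lambda^4}.\tag{3}$$
The denominators of $g$ and $v$ suggest the following two versions of a spectral method.

**Algorithm 1.** *Input:* $A,X,\lambda,r_1,r_2$.

1. For the *signed* version, set $f(t)=\lambda t$ and $\kappa=1/(1-\lambda^2)$. For the *sign-blind* version, set $f(t)=\lambda^2t^2/(1+\lambda^2)$ and $\kappa=\chi$.
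2. Form $H=f(A)+cXX^\top/n$, where $c=1/(1+\sqrt{\alpha\kappa})$.
3. Compute the eigenvectors of the $K=1+r_1+r_2$ largest eigenvalues of $H$.

*Output:* one of these eigenvectors, chosen uniformly at random.

The signed version provides the benchmark. The next result is that of Deshpande et al. (2018), adapted to our model.

**Proposition 2.1.** *Under Assumption 1, the signed version of Algorithm 1 achieves weak recovery if $\lambda^2+b>1$. No estimator does so if $\lambda^2+b<1$.*

## 3 Recovery Threshold of Sign-Blind Methods

In this section, we determine when sign-blind estimation is possible. The following is the main result.

**Theorem 3.1.** *Suppose that Assumption 1 holds.*

*(a) If $\lambda^4+b\le1$, every sign-blind estimator, even with sublinear advice, satisfies $\mathbb E(\widehat m^\top m)^2\to0$.*

*(b) If $\lambda^4+b>1$, the sign-blind version of Algorithm 1 achieves weak recovery.*

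Part (a) puts no restriction on computation, and it includes the critical curve. The individual components do not move the threshold, whether or not they create outlying eigenvalues. The statement about advice shows that the useful signs are spread through the bulk, so restoring the signs of the leading eigenvalues does not help. Combining the theorem with Section 2.2 gives the following.

**Corollary 3.2.** *Under Assumption 1, let $1-\lambda^2<b\le1-\lambda^4$. The joint component returned by the spectral method of James et al. (2024) is asymptotically orthogonal to $m$. So is that of any iterate of their refinement, and that of a global minimizer of their objective computed from $(A',X)$ with any weights. The signed version of Algorithm 1 achieves weak recovery from the same data.*

This does not conflict with their consistency theorem, which concerns stronger signals.

We next consider binary networks. Let $m\in\{\pm n^{-1/2}\}^n$ satisfy $\mathbf 1^\top m=0$. Let $D\le n/2$ satisfy $D/\log n\to\infty$. Let $B$ be symmetric with independent entries for $i\le j$, and define
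$$B_{ij}\sim\operatorname{Ber}\Big(\frac Dn+\lambda\sqrt{D(1-D/n)}\,m_im_j\Big),\qquad A=\frac{B-D\mathbf 1\mathbf 1^\top/n}{\sqrt{D(1-D/n)}}.\tag{4}$$
This is a two-block stochastic blockmodel with expected degree $D$. Its network individual component is the constant vector, which the centering removes.

Fix an integer $J\geq 0$ and cut points $0=t_0<\dots<t_{L-1}<2$, with $t_L=\infty$. Let $\Pi_l$ be the spectral projection of $|A|$ for $[t_{l-1},t_l)$. We call an estimator *coarse* if it has two properties. First, it uses only $X$, the $\Pi_l$, and the projections onto each of the $J$ leading singular vectors of $A$. Second, applying an orthogonal map of $\mathbb R^n$ to these inputs applies the same map to the output, in distribution and up to sign. The spectral method of James et al. is coarse. So is their refinement, once the singular values are rounded to a fixed grid.

**Theorem 3.3.** *Let $A$ follow (4), and let $X$ follow (2) with this $m$, independently of $A$ and otherwise as in Assumption 1. Some coarse estimator achieves weak recovery if and only if $\lambda^4+b>1$.*

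Finally, we return to Gaussian noise and show that the restriction to one joint component in Theorem 3.1(a) cannot simply be dropped. Let
$$A=\lambda MM^\top+E,\qquad X=\theta MV^\top+Z,\tag{5}$$
where $M\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{p\times r}$ have independent uniform unit columns. The other quantities are as in Assumption 1.

**Theorem 3.4.** *If $\lambda^2+b>1$, there are constants $k_0,c_0>0$, depending only on $(\lambda,b,\alpha)$, with the following property. For each fixed $r>k_0$, some sign-blind estimator $\widehat M\in\mathbb O_{n,r}$ in model (5) satisfies $\|\widehat M^\top M\|_F^2\ge c_0(r-k_0)$ with high probability.*

The estimator searches over $2^n$ sign patterns. Each joint component supplies evidence of order $n$, so a large enough number of them outweighs the size of the search.

## 4 Discussion

We have shown that converting a network into a data matrix loses information needed to find weak joint structure, even though the conversion preserves all column spaces. In the model studied here, the remedy is to use $A$ itself in place of $|A|$ or $A^2$.

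Several limitations remain. In our model the joint component is asymptotically an eigenvector of $P$, and the two individual subspaces are asymptotically orthogonal. For binary networks we make no claim about estimators that are not coarse, since the exact entries of $A^2$ carry combinatorial information about the graph. We have not determined the sharp threshold at a fixed joint rank $r\ge2$. We also do not know whether Theorem 3.4 can be achieved in polynomial time when $\lambda^4+b<1$.

## A Proofs of main results

### A.1 Random matrix preliminaries

We use two published results.

**(F1)** (Benaych-Georges and Nadakuditi, 2011.) Let $Q$ be symmetric, independent of $E$ and of fixed rank, with nonzero eigenvalues converging to nonzero limits. The empirical spectral law of $E+Q$ tends to $\rho$. Each limit $\ell$ with $|\ell|>1$ produces one eigenvalue tending to $\ell+1/\ell$. All other eigenvalues are within $o(1)$ of $[-2,2]$.

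**(F2)** (Bai and Yao, 2012, Theorem 4.1.) Let $\Sigma\succeq0$ be deterministic and $n\times n$, with empirical spectral law tending to a compactly supported law $\mu$. Suppose that $r$ eigenvalues equal $a>\max\operatorname{supp}\mu$, and that the others are within $o(1)$ of $\operatorname{supp}\mu$. Put
$$\Psi(a)=a+\frac a\alpha\int\frac{t}{a-t}\,d\mu(t).$$
If $\Psi'(a)>0$, the $r$ largest eigenvalues of $Z^\top\Sigma Z/p$ tend to $\Psi(a)$.

By conditioning and passing to subsequences, (F2) also applies to random $\Sigma$ independent of $Z$.

Let $S(z)=\int(z-t)^{-1}d\rho(t)$, which satisfies $|S(z)|\le1$ off $[-2,2]$. Suppose that $M^\top(z-N)^{-1}M\to S(z)I_r$ for nonreal $z$, where $N$ is symmetric. This holds when $N$ has limiting spectral law $\rho$ and the columns of $M$ are uniform unit vectors, independent of each other and of $N$. The Woodbury identity then gives
$$M^\top(z-N-\lambda MM^\top)^{-1}M\to\frac{S(z)}{1-\lambda S(z)}I_r=\int\frac{g(t)}{z-t}\,d\rho(t)\,I_r.\tag{6}$$
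The last equality uses $\int U_k(t/2)(z-t)^{-1}d\rho=S(z)^{k+1}$. In particular, in model (1), the spectral measure $\sum_i(u_i^\top m)^2\delta_{d_i}$ of $A$ at $m$ tends to $g\,d\rho$.

### A.2 The distribution of the signs

Given the singular values, the signs are dependent because eigenvalues repel. However, alternate signs are exactly independent. This is implicit in the proof of Theorem 2.1 of Bornemann and La Croix (2015).

**Lemma A.1.** *Let $k$ real points have joint density proportional to $|\Delta(d)|\prod_i\omega(d_i)$, with $\omega$ even. Write them as $\varepsilon_i\sigma_i$, where $0<\sigma_1<\dots<\sigma_k$ and $\varepsilon_i=\pm1$. Given $\sigma$, the signs with odd index are independent and uniform. The same holds for the signs with even index.*

*Proof.* For $i<j$, the sign of $\varepsilon_j\sigma_j-\varepsilon_i\sigma_i$ is $\varepsilon_j$. The conditional probability of $\varepsilon$ is therefore proportional to
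$$\prod_j\varepsilon_j^{j-1}\det\big[(\varepsilon_j\sigma_j)^{l-1}\big]_{j,l}=\det\big[\varepsilon_j^{j+l}\sigma_j^{l-1}\big]_{j,l}.$$
Sum over the signs with even index, using linearity in each row. The entries with $j$ even and $l$ odd become zero. The determinant is then the product of the determinants of the even–even and odd–odd blocks, and neither contains a sign. So the odd signs have a uniform joint law. Exchanging the parities proves the other claim. ∎

### A.3 A Gaussian observation of the joint component

Work in model (1), and let $k_*=\#\{j:|\ell_j|>1\}$. Let $G$ consist of $|A|$ and the signs of the $k_*$ eigenvalues of largest magnitude. Let $\pi_G$ be the conditional law of $m$ given $G$. It is symmetric under $y\mapsto-y$.

For fixed $s\ge0$, let $Y=\sqrt{ns}\,m+z$, with $z\sim N(0,I_n)$ independent of everything else. Given $G$, the density of $Y$ relative to $N(0,I_n)$ is
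$$\mathcal L_s=\int\exp\big(\sqrt{ns}\,y^\top Y-ns/2\big)\,\pi_G(dy).$$
Define
$$\psi(s)=\int\psi_0(sv)\,d\rho,\qquad \psi_0(\nu)=\frac12\Big[\nu-\log(1+\nu)-\log\Big(1-\frac{\nu^4}{(1+\nu)^4}\Big)\Big].$$
For $\nu>0$ and $\xi=\nu/(1+\nu)$,
$$2\psi_0'(\nu)=\xi+\frac{4\xi^3(1-\xi)^2}{1-\xi^4}\le\xi+4\xi^3(1-\xi)\le\xi+\xi^2<\nu.$$
Hence $\psi_0(\nu)<\nu^2/4$, and (3) gives
$$\psi(s)<\chi s^2/4\qquad(s>0).\tag{7}$$

**Lemma A.2.** *For each $s\ge0$, $\mathbb E\big(n^{-1}\log\mathcal L_s-\psi(s)\big)_+\to0$.*

*Proof.* The bound $\log\mathcal L_s\le\sqrt{ns}\|Y\|$ gives uniform integrability. It therefore suffices to show that $\mathbb P\{\log\mathcal L_s>n\psi(s)+4\eta n\}\to0$ for each $\eta>0$. We prove an exponential bound under an auxiliary law $\widetilde{\mathbb P}$ and transfer it to $\mathbb P$.

**Step 1: the auxiliary law.** Let $\gamma_1\ge\dots\ge\gamma_n$ list the $k_*$ numbers $\ell_j+1/\ell_j$ with $|\ell_j|>1$, together with $n-k_*$ equally spaced quantiles of $\rho$. Call the corresponding index sets $\mathcal O$ and $\mathcal B$.

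By (F1), we can choose $\eta_n\to0$ so that $\|d(A)-\gamma\|_\infty\le\eta_n$ with high probability. We also take $\eta_n$ large enough that, with high probability, the spectrum of a principal submatrix of $E$ of order $n-k_*$ is within $\eta_n$ of $\gamma_{\mathcal B}$.

Under $\widetilde{\mathbb P}$, let $A=\sum_id_iu_iu_i^\top$ be orthogonally invariant, with ordered eigenvalues of density proportional to
$$|\Delta(d_{\mathcal O})|\prod_{i\in\mathcal O}\mathbf 1\{|d_i-\gamma_i|\le\eta_n\}\cdot|\Delta(d_{\mathcal B})|\prod_{i\in\mathcal B}e^{-nd_i^2/4}\mathbf 1\{|d_i|\le2+\eta_n\}.$$
Given $A$, draw $x\sim N(0,C/n)$, where
$$C=\sum_{i\in\mathcal B}g(d_i)u_iu_i^\top+\sum_{i\in\mathcal O}u_iu_i^\top.$$
Set $m=x/\|x\|$ and $Y=\sqrt{ns}\,x+z$. Under $\mathbb P$, define $x$ by multiplying $m$ by an independent radius, so that $x\sim N(0,I/n)$. Both laws now have densities in $(A,x,Y)$.

**Step 2: a common typical event.** Let $\mathcal E$ be the event that $\|d(A)-\gamma\|_\infty\le\eta_n$, $\|Y\|\le2(1+\sqrt s)\sqrt n$, and
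$$\max\Big\{\|d(A-\lambda mm^\top)-\gamma\|_\infty,\ \big|\|x\|-1\big|,\ \max_{i\in\mathcal O}|u_i^\top x|\Big\}\le\eta_n'.$$
We claim that $\mathcal E$ has high probability under both laws if $\eta_n'\to0$ slowly enough. Under $\mathbb P$, this follows from (F1) and (6).

Under $\widetilde{\mathbb P}$, the vector $d_{\mathcal B}$ is a GOE spectrum conditioned on an event of high probability, so the condition on $d(A)$ holds. The law of large numbers shows that $\|x\|\to1$ and that the spectral measure of $A$ at $m$ tends to $g\,d\rho$. The conditions on $Y$ and $u_i^\top x$ are immediate. It remains to control $d(A-\lambda mm^\top)$.

Fix a small neighborhood of $[-2,2]\cup\{\gamma_i:i\in\mathcal O\}$. Uniformly for real $\tau$ outside it and for $0\le t\le\lambda$,
$$\frac{\det(\tau-A+tmm^\top)}{\det(\tau-A)}=1+t\,m^\top(\tau-A)^{-1}m\to\frac{1-(\lambda-t)S(\tau)}{1-\lambda S(\tau)}\ge\frac{1-\lambda}2.$$
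So, with high probability, each eigenvalue of $A-tmm^\top$ stays in its component of the neighborhood as $t$ runs from $0$ to $\lambda$. This controls the indices in $\mathcal O$ and keeps the others near $[-2,2]$. Rank-one interlacing then places the others near their quantiles, which proves the claim.

**Step 3: comparison of densities.** Put $Q=\sum_j\ell_je_je_j^\top$. The density of $E+Q$ at $N$ is proportional to $e^{-n\|N\|_F^2/4}\mathcal J(N)$, where
$$\mathcal J(N)=\mathbb E_Q\exp\big(n\operatorname{tr}(NQ)/2-n\|Q\|_F^2/4\big).$$
This function is orthogonally invariant, and $Q$ has nuclear norm at most $\sum_j|\ell_j|$. Thus $\log\mathcal J(N)$ is an $O(n)$-Lipschitz function of $d(N)$ in the maximum norm.

On $\mathcal E$, up to an additive constant depending on $n$, the log density ratio $\log(d\mathbb P/d\widetilde{\mathbb P})$ equals
$$\begin{aligned}&\log\mathcal J(A-\lambda mm^\top)-\frac n4\sum_{i\in\mathcal O}d_i^2+\sum_{i\in\mathcal O,\,j\in\mathcal B}\log|d_i-d_j|+\frac12\log\det C\\&\quad+\frac n2\big[\lambda m^\top Am-\|x\|^2+x^\top C^{-1}x\big]+\frac12\big[\|Y-\sqrt{ns}\,x\|^2-\|Y-\sqrt{ns}\,m\|^2\big].\end{aligned}$$
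Each term in the first line varies by $o(n)$ over $\mathcal E$. On $\mathcal E$ we also have $\|x-m\|=o(1)$ and
$$x^\top C^{-1}x=(1+\lambda^2)\|x\|^2-\lambda x^\top Ax+o(1).$$
The second line is therefore $n\lambda^2/2+o(n)$.

It follows that the density ratio is $e^{c_n+o(n)}$ uniformly on $\mathcal E$, for some constant $c_n$. Since $\widetilde{\mathbb P}(\mathcal E)\to1$ and $\mathbb P(\mathcal E)\le1$, we must have $c_n\le o(n)$. Hence
$$d\mathbb P\le e^{o(n)}\,d\widetilde{\mathbb P}\quad\text{on }\mathcal E.\tag{8}$$

**Step 4: the bound under $\widetilde{\mathbb P}$.** Relabel the indices in $\mathcal B$ by increasing eigenvalue magnitude, and write $d_i=\varepsilon_i\sigma_i$. Given $G$, these signs have the law in Lemma A.1. Given $G$ and $\varepsilon$, the coordinates $Y_i=u_i^\top Y$ are independent centered Gaussians with variances $(1+\nu_i)(1+\varepsilon_i\xi_i)$. For $i\in\mathcal B$,
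$$\nu_i=sv(\sigma_i),\qquad 0\le\xi_i=\frac{s\{g(\sigma_i)-v(\sigma_i)\}}{1+\nu_i}\le\frac{\nu_i}{1+\nu_i}.$$
For $i\in\mathcal O$, we have $\nu_i=s$ and $\xi_i=0$.

Write the density of $Y$ given $G$ under $\widetilde{\mathbb P}$, relative to $N(0,I)$, as $\Lambda_1\Lambda_2$. Here $\Lambda_1$ is the density of $\bigotimes_iN(0,1+\nu_i)$, so
$$\log\Lambda_1=\frac12\sum_i\Big[\frac{\nu_iY_i^2}{1+\nu_i}-\log(1+\nu_i)\Big].$$
Condition on any $A$ with $\|d(A)-\gamma\|_\infty\le\eta_n$. Because $g-v$ is odd, the mean of this sum is $\frac n2\int\{sv-\log(1+sv)\}\,d\rho+o(n)$. By Bernstein's inequality, it exceeds its mean by $\eta n$ with exponentially small probability.

For $|a|,|a'|<1$, the densities of $N(0,1+a)$ and $N(0,1+a')$ relative to $N(0,1)$ have inner product $(1-aa')^{-1/2}$ in $L^2(N(0,1))$. Let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$. Then
$$\begin{aligned}\widetilde{\mathbb E}[\Lambda_2\mid G]&=\mathbb E_{\varepsilon,\varepsilon'}\prod_i(1-\varepsilon_i\varepsilon_i'\xi_i^2)^{-1/2}\\&\le\prod_i\Big[\frac1{2(1-\xi_i^2)}+\frac1{2(1+\xi_i^2)}\Big]^{1/2}=\prod_i(1-\xi_i^4)^{-1/2}.\end{aligned}$$
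The inequality applies Cauchy–Schwarz to the products over odd and over even indices, followed by Lemma A.1.

Finally, $\widetilde{\mathbb E}[\mathcal L_s/(\Lambda_1\Lambda_2)\mid G]=1$, because $\mathcal L_s$ is a probability density in $Y$. Apply Markov's inequality to $\Lambda_2$ and to $\mathcal L_s/(\Lambda_1\Lambda_2)$, each with a factor $e^{\eta n}$. Together with the bound on $\Lambda_1$, this shows that the event
$$\mathcal E\cap\{\log\mathcal L_s>n\psi(s)+4\eta n\}$$
has exponentially small $\widetilde{\mathbb P}$-probability. By (8), its $\mathbb P$-probability tends to zero. ∎

### A.4 Lower bound for sign-blind estimators

For $a\geq 0$, let $\mathbf Y_a=\sqrt{an/2}\,mm^\top+\mathbf N$, where $\mathbf N$ is a new $n\times n$ matrix of independent $N(0,1)$ entries. For any side information $G$, define
$$\mathcal K_n(a)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\mathbf Y_a\mid G)\,\|\,\operatorname{Law}(\mathbf N)\big).$$
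Bounding KL by the logarithm of the second moment of the likelihood ratio gives
$$\mathcal K_n(a)\le\mathbb E\log\iint e^{an(y^\top y')^2/2}\,\pi_G(dy)\,\pi_G(dy').\tag{9}$$
The inner product $q$ of two independent uniform unit vectors in $\mathbb R^k$, $k\ge3$, has density at most $\sqrt k(1-q^2)^{(k-3)/2}$. Therefore
$$\mathbb Ee^{kq^2/2}=O(\sqrt k).\tag{10}$$

The next lemma compares a rectangular observation with two square ones. Deshpande et al. (2018) use a comparison of this kind for maxima of Gaussian processes.

**Lemma A.3.** *Let $m$ be a random unit vector and $G$ any side information, with $(m,G)$ independent of $(w,Z)$. Put $X_0=\theta mw^\top+Z$. Let $T$ be any random variable with $e^{o(n)}$ values. For $a>b$, every estimator based on $(G,X_0,T)$ satisfies*
$$\frac{(a-b)n}4\big\{\mathbb E(\widehat m^\top m)^2\big\}^2\le\mathcal K_n(a)+o(n).$$

*Proof.* For $0\le t\le1$, observe the three matrices
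$$\sqrt t\,\theta mw^\top,\qquad\sqrt{(a-tb)n/2}\,mm^\top,\qquad\sqrt{(1-t)p/2}\,ww^\top$$
in independent standard Gaussian noise. Let $F(t)$ be the expected KL divergence of their joint law given $G$ from pure noise. Let $(m',w')$ be a draw from the posterior, and put $q=m^\top m'$ and $q'=w^\top w'$.

By the identity of Guo, Shamai and Verdú (2005), the derivative of this divergence in the squared amplitude of one signal is half the expected squared norm of that signal's posterior mean. Since $\theta^2=\sqrt{bnp}$,
$$F'(t)=\frac12\mathbb E\Big[\theta^2qq'-\frac{bn}2q^2-\frac p2q'^2\Big]=-\frac14\mathbb E\big(\sqrt{bn}\,q-\sqrt p\,q'\big)^2\le0.$$
Thus $F(1)\le F(0)\le\mathcal K_n(a)+O(\log p)$, where we applied (9) and (10) to $w$.

By the chain rule, the expected divergence of $\operatorname{Law}(\mathbf Y_{a-b}\mid G,X_0)$ from noise is at most $F(1)$. Conditioning also on $T$ increases it by a conditional mutual information, which is at most the entropy of $T$ and hence $o(n)$.

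The divergence of any law from a standard Gaussian is at least half its squared mean. With $\Gamma=\mathbb E[mm^\top\mid G,X_0,T]$, this gives
$$\frac{(a-b)n}{4}\,\mathbb E\|\Gamma\|_F^2\le\mathcal K_n(a)+o(n).$$
The lemma follows from $\mathbb E(\widehat m^\top m)^2=\mathbb E\,\widehat m^\top\Gamma\widehat m\le(\mathbb E\|\Gamma\|_F^2)^{1/2}$. ∎

The following step is the argument of El Alaoui and Krzakala (2018). We give it in full because $\pi_G$ is not a product measure.

**Lemma A.4.** *For $G$ as in Section A.3,*
$$\limsup_n\mathcal K_n(a)/n\le\max_{0\le u\le1}\{\psi(au)-au^2/4\}.$$

*Proof.* We have
$$\mathcal K_n(a)=\mathbb E\log\int\exp\Big(\sqrt{an/2}\,y^\top\mathbf Ny-\frac{an}4+\frac{an}2(m^\top y)^2\Big)\pi_G(dy).$$
By symmetry of $\pi_G$, we may restrict the integral to $m^\top y\ge0$ at the cost of a factor of two. Fix $k$, and let $u$ range over $\{0,1/k,\dots,1\}$. Each $q\in[0,1]$ satisfies $q^2\le2uq-u^2+k^{-2}$ for some such $u$. The integral is therefore at most $2e^{an/(2k^2)}\sum_ue^{-anu^2/2}\mathcal Z_u(1)$, where
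$$\mathcal Z_u(t)=\int\exp\Big(\sqrt{\tfrac{tan}2}\,y^\top\mathbf Ny-\tfrac{tan}4+\sqrt{(1-t)anu}\,z^\top y-\tfrac{(1-t)anu}2+anu\,m^\top y\Big)\pi_G(dy).$$
Note that $\mathcal Z_u(0)=\mathcal L_{au}$.

Condition on $(m,G)$. Let $R$ be the inner product of two independent draws from the probability measure proportional to this integrand. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E_{\mathbf N,z}\log\mathcal Z_u(t)=-\frac{an}4\mathbb E(R^2-2uR)\le\frac{anu^2}4.$$
Also, $\log\mathcal Z_u(1)$ is $\sqrt{an/2}$-Lipschitz in $\mathbf N$, so its conditional variance is $O(n)$. We may thus exchange $\mathbb E_{\mathbf N}$ with the maximum over the grid at a cost of $O(\sqrt n)$. This gives
$$\mathcal K_n(a)\le\mathbb E\max_u\Big\{\mathbb E_z\log\mathcal L_{au}-\frac{anu^2}4\Big\}+\frac{an}{2k^2}+O(\sqrt n).$$
Apply Lemma A.2 at each grid point, and then let $k\to\infty$. ∎

**Proof of Theorem 3.1(a).** Append the covariate individual signal $X-X_0$ to $G$. It is independent of $(m,A,w,Z)$, so $\pi_G$ and $\mathcal K_n$ do not change. The estimator is now a function of $(G,X_0,T)$.

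The hypothesis says that $b\chi\le1$. For $a>b$, let $u_a$ attain the maximum in Lemma A.4. By (7), this maximum is at most
$$au_a^2(a\chi-1)/4\le a\chi u_a^2(a-b)/4.$$
Lemma A.3 then yields
$$\limsup_n\{\mathbb E(\widehat m^\top m)^2\}^2\le a\chi u_a^2.$$
The maximum is nonnegative, as seen at $u=0$. Hence any limit point $u$ of $u_a$ as $a\downarrow b$ satisfies $\psi(bu)\ge bu^2/4\ge\chi(bu)^2/4$. By (7), $u=0$. Letting $a\downarrow b$ completes the proof. ∎

### A.5 Analysis of the spectral method

Take $(f,\kappa,c)$ from either version of Algorithm 1, and put $z_0=1+\lambda^2+\sqrt{\alpha/\kappa}$.

**Lemma A.5.** *Let $A_0$ be symmetric and independent of $Z$, with $\|A_0\|\to2$ and empirical spectral law tending to $\rho$.*

*(a) $d_1(f(A_0)+cZZ^\top/n)\le z_0+o(1)$ with high probability.*

*(b) Let $X_0=\theta MV^\top+Z$, with $V$ as in (5) and $(A_0,M)$ independent of $(V,Z)$. Suppose that $M^\top\phi(A_0)M\to(\int\phi g\,d\rho)I_r$ for every continuous $\phi$. If $b\kappa>1$, there is $\zeta\in(0,1)$, not depending on $r$, such that $d_r(f(A_0)+cX_0X_0^\top/n)\ge z_0+\zeta$ with high probability.*

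*Proof.* The function $h=1/(1+\lambda^2-f)$ is $g$ or $v$. So $\int h\,d\rho=1$ and $\int h^2d\rho=\int hg\,d\rho=\kappa$. Put $\varphi=1/(z_0-f)$ and $\Phi=\varphi(A_0)$. With high probability, the eigenvalues of $\Phi$ lie between two positive constants. For any matrix $X$,
$$f(A_0)+cXX^\top/n-z_0I=\Phi^{-1/2}\Big(\frac{cp}n\cdot\frac{\Phi^{1/2}XX^\top\Phi^{1/2}}p-I\Big)\Phi^{-1/2}.\tag{11}$$

We use (F2) with $\mu$ the image of $\rho$ under $\varphi$. Set $a_0=\sqrt{\kappa/\alpha}$. Then $1/\varphi=1/h+1/a_0$, so $\varphi<a_0$ and $\varphi/(a_0-\varphi)=h/a_0$ on $[-2,2]$. Consequently,
$$\Psi(a_0)=a_0+\frac1\alpha=\frac1{c\alpha},\qquad\Psi'(a_0)=1-\frac\kappa{\alpha a_0^2}=0,$$
and $\Psi'(a)>0$ for $a>a_0$.

For (a), raise the largest eigenvalue of $\Phi$ to some $a>a_0$. Monotonicity and (F2) give $d_1(Z^\top\Phi Z/p)\le\Psi(a)+o(1)$. Let $a\downarrow a_0$ and use (11).

For (b), write the columns of $V$ as normalized Gaussian vectors. Then $X_0$ is within $o(\sqrt n)$ in spectral norm of a matrix with conditionally independent $N(0,I+\beta MM^\top)$ columns, where $\beta=\sqrt{b/\alpha}$. After multiplication by $\Phi^{1/2}$, these columns have covariance
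$$\Sigma=\Phi+\beta\Phi^{1/2}MM^\top\Phi^{1/2}.$$
For $a>\|\Phi\|$, we have $d_r(\Sigma)>a$ if and only if $\beta M^\top\Phi(a-\Phi)^{-1}M\succ I_r$. At $a=a_0$, this last matrix tends to $(\beta\kappa/a_0)I_r=\sqrt{b\kappa}\,I_r$. By continuity, there is $a_1>a_0$, not depending on $r$, such that $d_r(\Sigma)>a_1$ with high probability.

Lower the $r$ largest eigenvalues of $\Sigma$ to $a_1$. By interlacing, the others are within $o(1)$ of the interval $\operatorname{supp}\mu$. Monotonicity and (F2) give
$$d_r(\Phi^{1/2}X_0X_0^\top\Phi^{1/2}/p)\ge\Psi(a_1)-o(1).$$
Since $c\alpha\Psi(a_1)>1$, the claim follows from (11) and the Courant–Fischer theorem. ∎

**Proof of Theorem 3.1(b) and Proposition 2.1.** For both positive claims, the hypothesis is $b\kappa>1$. Put $A_0=\lambda mm^\top+E$ and $X_0=\theta mw^\top+Z$. Lemma A.5 applies by (F1) and (6). The statements below hold with high probability.

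If $y$ is orthogonal to the $K$ vectors $m,e_j,e_j'$, then $Ay=A_0y$ and $X^\top y=Z^\top y$. Since $f$ is a multiple of $t$ or $t^2$, part (a) of the lemma gives $d_{K+1}(H)\le z_0+o(1)$.

Let $y_0$ be a leading unit eigenvector of $H_0=f(A_0)+cX_0X_0^\top/n$. Its eigenvalue is at least $z_0+\zeta$. Comparing with part (a), we obtain
$$\zeta-o(1)\le\frac cn\big(\|X_0^\top y_0\|^2-\|Z^\top y_0\|^2\big)\le C_1|m^\top y_0|$$
for a constant $C_1$, because $\theta$ and $\|Z\|$ are $O(\sqrt n)$.

The vectors $e_j,e'_j,w_j$ are independent of $(A_0,X_0)$. So $e_j^\top y_0$, $e_j^\top A_0y_0$, $e_j'^\top y_0$ and $w_j^\top X_0^\top y_0/\sqrt n$ all tend to zero. It follows that $\|(H-H_0)y_0\|\to0$. In view of the bound on $d_{K+1}(H)$, the vector $y_0$ lies within $o(1)$ of the span of the $K$ leading eigenvectors of $H$. The projection of $m$ on this span thus has norm at least $\zeta/C_1-o(1)$. Hence
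$$\liminf\mathbb E(\widehat m^\top m)^2\ge\zeta^2/(KC_1^2)>0.$$

For the negative claim in Proposition 2.1, let $G$ consist of $A_0$ and both individual signals. Observing $A_0$ is equivalent to observing an independent copy of $\mathbf Y_{\lambda^2}$. The chain rule, (9) without side information, and (10) give $\mathcal K_n(1-\lambda^2)=O(\log n)$. Apply Lemma A.3 with $a=1-\lambda^2>b$. ∎

### A.6 Proof of Theorem 3.3

The entries of $N=A-\lambda mm^\top$ on and above the diagonal are independent and centered. They have variance $(1+o(1))/n$ and magnitude $O(D^{-1/2})$. Since $|m_i|=n^{-1/2}$, the usual moment calculation shows that $n^{-1}\operatorname{tr}N^k$ and $m^\top N^km$ both tend to $\int t^kd\rho$. Under these entry bounds and $D/\log n\to\infty$, we also have $\|N\|\le 2+o(1)$ with high probability (Latała, van Handel and Youssef, 2018, Section 4).

By (6), the spectral measure of $A$ at $m$ tends to $g\,d\rho$. Moreover, $\lambda m^\top(\tau-N)^{-1}m\to\lambda S(\tau)<1$ for each $\tau>2$, so $\|A\|\to2$.

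Suppose that $\lambda^4+b>1$. The argument of Section A.5 applies with $A_0=A$. On a fine grid, replacing $f(A)$ by $\sum_lf(t_{l-1})\Pi_l$ changes $H$ by an arbitrarily small constant in spectral norm. The vector $y_0$ then remains close to the span of the $K$ leading eigenvectors. This gives a coarse estimator that achieves weak recovery.

Now suppose that $b\chi\le1$. By equivariance, we may apply an independent Haar orthogonal matrix to $m$ and to all inputs without changing the risk. The rotated covariates again follow (2). Split the $J$ rank-one projections off $\Pi_L$. Let $G$ consist of all the rotated projections, the norms of the corresponding projections of $m$, and the covariate individual signal. Given $G$, the projections of $m$ are independent and uniform on their spheres.

Let $q$ be the inner product of two independent draws from $\pi_G$. The $J$ rank-one projections contribute $o(1)$ to $q$, because their singular values tend to $2$ and $g\,d\rho$ has no atoms. The remaining part of $q$ is subgaussian with variance proxy $\sum_l\|\Pi_lm\|^4/\operatorname{tr}\Pi_l$. With $I_l=\{t:t_{l-1}\le|t|<t_l\}$, this proxy multiplied by $n$ tends to
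$$\chi'=\sum_l\frac{(\int_{I_l}v\,d\rho)^2}{\rho(I_l)}<\chi.$$
The inequality is Cauchy–Schwarz, and it is strict because $v$ is not constant on $I_l$.

Choose $a>b$ with $a\chi'<1$. With high probability, the logarithm in (9) is at most $-\frac12\log(1-a\chi'-o(1))+o(n)$. It is always at most $an/2$. Thus $\mathcal K_n(a)=o(n)$, and Lemma A.3 completes the proof. ∎

### A.7 Proof of Theorem 3.4

Use the constants $c,z_0,\zeta$ of the signed version in Lemma A.5. Write $|A|=\sum_i\sigma_iu_iu_i^\top$, and put $A_\varepsilon=\sum_i\varepsilon_i\sigma_iu_iu_i^\top$ for $\varepsilon\in\{\pm1\}^n$. Call $\varepsilon$ *admissible* if $d(A_\varepsilon)$ is within $\zeta/8$ of the vector of semicircle quantiles in the maximum norm.

Choose an admissible $\varepsilon$ that maximizes $d_r(\lambda A_\varepsilon+cXX^\top/n)$, and let $\widehat M$ contain the $r$ leading eigenvectors of this matrix. If no pattern is admissible, return an arbitrary fixed $\widehat M$. This estimator is sign-blind. With high probability the true signs are admissible, and the maximum is at least $z_0+\zeta$ by (6) and Lemma A.5(b).

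Put $N_\varepsilon=\lambda A_\varepsilon+cZZ^\top/n$, and condition on $A$, which is independent of $Z$. Apply Lemma A.5(a) to the diagonal matrix of quantiles. Orthogonal invariance of $Z$ and Weyl's inequality then show that, for large $n$, the median of $d_1(N_\varepsilon)$ is at most $z_0+\zeta/4$ for every admissible $\varepsilon$.

For each $k$, the quantity
$$\Big\{\sum_{j\le k}(d_j(N_\varepsilon)+3)\Big\}^{1/2}=\max_{O\in\mathbb O_{n,k}}\Big\|O^\top\big[(\lambda A_\varepsilon+3I)^{1/2},\ \sqrt{c/n}\,Z\big]\Big\|_F$$
is $\sqrt{c/n}$-Lipschitz in $Z$. Gaussian concentration about the median gives
$$\mathbb P\{d_k(N_\varepsilon)>z_0+\zeta/2\mid A\}\le e^{-nkc_1},\qquad c_1=\frac{\big(\sqrt{z_0+3+\zeta/2}-\sqrt{z_0+3+\zeta/4}\big)^2}{2c}.$$
Take $k_0=\lceil1/c_1\rceil$. A union bound over at most $2^n$ patterns shows that, with high probability, $d_{k_0}(N_\varepsilon)\le z_0+\zeta/2$ for all admissible $\varepsilon$.

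For the selected pattern, $\mathcal C(\widehat M)$ therefore contains a subspace of dimension $r-k_0$ whose unit vectors $y$ satisfy $y^\top N_\varepsilon y\le z_0+\zeta/2$. Each such $y$ has
$$\frac\zeta2\le\frac cn\big(\|X^\top y\|^2-\|Z^\top y\|^2\big)\le C_2\|M^\top y\|.$$
Here $C_2$ does not depend on $r$, because $\|M\|$ and $\|V\|$ tend to one. Summing $\|M^\top y\|^2$ over an orthonormal basis of this subspace proves the theorem with $c_0=\zeta^2/(4C_2^2)$. ∎
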